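\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Recovering a given column]{Recovering a given column of an arbitrary matrix: Removing the global assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the matrix recovery problem, one sees a few noisy entries of a large matrix and must predict the others. The usual guarantees require the whole matrix to be nearly of low rank. Those that apply to a prescribed column, and not merely to an average one, also require incoherence or large singular values.

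We give a polynomial time algorithm whose error on a prescribed column is proportional to the noise level and is governed by how well that column is expressed through the others. Suppose a column of a square matrix belongs to an unknown group of columns whose leverage scores, within the group, are at most $\ell$. Then a sampling rate of $\ell$ times logarithmic factors suffices to recover $99\%$ of its entries, whatever the other columns are. The matrix may have full rank, and the group may be a vanishing fraction of it. For matrices of low rank we obtain bounds for each column and each entry that involve no gap, condition number or global incoherence. We complement them with lower bounds.
\end{abstract}

\maketitle

\section{Introduction}

Let $A$ be a real $m\times n$ matrix of rank $r$, with columns $x_1,\dots,x_n$ and nonzero singular values $\sigma_1\ge\dots\ge\sigma_r$. The \emph{leverage score} of the $j$-th column is
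\[ \ell_j:=\min\{\|c\|^2: x_j=Ac\}, \]
and the leverage scores of the rows are defined by transposition. The numbers $\ell_j$ lie in $[0,1]$ and add up to $r$. A small score means that the column is redundant. For instance, a column that occurs $k$ times has score at most $1/k$. The matrix is called \emph{incoherent} when all its rows and columns have small scores.

Redundancy is what allows missing entries to be predicted. If the columns are the users of a recommendation system and the rows are its products, then a user's ratings can be inferred to the extent that they are explained by other people's. In this paper we turn this remark into a guarantee for each individual user.

\subsection{The recovery problem}
We use the following model throughout. The matrix $A$ is deterministic, and we know a number $\Lambda\ge\|A\|$, where $\|\cdot\|$ is the spectral norm. The noise matrix $Z$ has independent entries, with
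\[ \E e^{tZ_{ij}}\le e^{K^2t^2/2}\qquad(t\in\R) \]
for a known $K>0$. Centered entries bounded by $K$ qualify. If there is no noise, $K$ can be any desired accuracy. Each entry of $A+Z$ is revealed with probability $p$, independently of everything else. We put $N:=m+n$ and assume $m,n\ge\log N$. The letter $C$ denotes absolute constants.

\begin{question}\label{q:when}
When can a given column $x_j$ be recovered?
\end{question}
\begin{question}\label{q:how}
How small can the error on that column be made?
\end{question}

A bound in the Frobenius norm answers neither question, because it allows the entire error to fall on the column we care about. O'Rourke, Vu and Wang \cite[Section 7]{OVW} drew attention to this point, and used their random perturbation theory to treat a prescribed column. They write the observed matrix, filled with zeros and divided by $p$, as $A+E$, and project its $j$-th column onto the leading singular vectors. For $m=n$, noise of unit variance and $r$ singular vectors, their error bound contains the terms
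\begin{equation}\label{eq:ovw}
\sqrt{\frac{r(\|x_j\|_\infty^2+1)}{p}}+\sqrt r\,\frac{\|E\|}{\sigma_r}\sqrt{\frac{\|x_j\|^2+n}{p}}.
\end{equation}
This bound concerns one column, but it depends on the rank and the spectrum of the whole matrix. It also grows with the size of the entries of $A$, however weak the noise is in comparison.

One might hope for a bound on $x_j$ in terms of $K$, $p$, $r$, $\ell_j$ and the dimensions alone. There are two obstructions.

\begin{example}\label{ex}
Let $A$ have columns $x,\eps x,0,\dots,0$, so that $\ell_2\le\eps^2$. In a fraction of about $(1-p)^2$ of the rows, neither of the first two columns is observed. Since $x$ is arbitrary, the error on $x_2$ is unbounded. So a column gains nothing from being explained by a column that is not itself redundant.

Next, let $A$ have one nonzero row, with entries $\pm t$ for a huge $t$. All columns have score $1/n$, yet the unobserved entries of that row cannot be predicted. So some rows may have to be given up.
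\end{example}

\subsection{The local setting}
We show that once these two obstructions are allowed for, no assumption on the matrix as a whole is needed. Fix a sufficiently large absolute constant $C_0$, and set
\begin{equation}\label{eq:q}
L:=\log\big(N(1+\Lambda/K)\big),\qquad q:=\frac{p}{C_0L\log N}.
\end{equation}
Thus $q$ is the sampling rate up to logarithms. We always assume $q\ge1/N$. Running times refer to the usual real-number model of numerical linear algebra.

Here are two special cases of the main result. The first addresses Question \ref{q:when}.

\begin{theorem}\label{thm:group}
Let $A$ be any $n\times n$ matrix, and let $\delta\in(0,1)$ and $\ell\ge1/n$. Suppose that $j$ belongs to a set $J$ of columns such that the submatrix $A_{\cdot J}$ has all column leverage scores at most $\ell$. If
\[ p\ge C\delta^{-2}\ell\,L^2\log N, \]
then a polynomial time algorithm, which is not told $J$, returns a vector $\hat x$ and a set $I$ of rows such that, with probability at least $1-N^{-10}$,
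\[ |I|\ge(1-\delta)n\qquad\text{and}\qquad\frac1n\sum_{i\in I}(\hat x_i-A_{ij})^2\le C\delta K^2. \]
\end{theorem}

If $J$ consists of $k$ columns that are well spread in a space of dimension $d$, then $\ell=O(d/k)$. A rate $p$ of order $d/k$ would be needed even if $J$ were known, since each row of $A_{\cdot J}$ has $d$ free parameters. So, for fixed $\delta$, hiding the group among $n-k$ arbitrary columns costs only logarithmic factors. This remains true for $k=n^{0.01}$, and when the other columns are polynomially larger than $x_j$.

The second special case addresses Question \ref{q:how}.

\begin{theorem}\label{thm:lowrank}
Let $A$ be an $n\times n$ matrix of rank $r$. Let $I$ be a set of rows and $J\ni j$ a set of columns. Suppose the row leverage scores of $A_{I\cdot}$ and the column leverage scores of $A_{\cdot J}$ are at most $q$, and let $\ell_j(J)$ be the score of $x_j$ in $A_{\cdot J}$. A polynomial time algorithm, which is not told $I$, $J$ or $r$, returns $\hat x$ such that, with probability at least $1-N^{-10}$,
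\[ \sum_{i\in I}(\hat x_i-A_{ij})^2\le CK^2\,\frac{r+n\,\ell_j(J)}{q}. \]
\end{theorem}

In contrast with \eqref{eq:ovw}, no lower bound on the singular values is needed, and the size of $A$ enters only through $L$. Both theorems come from one principle.

\begin{quote}
An algorithm may shrink every row and column that it fails to predict. The members of a redundant group predict one another, so none of them is ever the first to be shrunk.
\end{quote}

\subsection{Preliminaries: Balanced weights}
To state the general result, we replace sets of columns by weights and allow approximate linear relations. We write $D_v$ for the diagonal matrix with diagonal $v$, and we compare vectors coordinatewise.

\begin{definition}
For a matrix $M$, a number $\lambda\ge0$ and a vector $x$, let
\[ \|x\|_{M,\lambda}:=\min\big\{(\|c\|^2+\|f\|^2)^{1/2}:\ x=Mc+\lambda f\big\}, \]
with $\min\emptyset=\infty$. The \emph{$\lambda$-leverage} of the $k$-th column of $M$ is $\lev_k^\lambda(M):=\|Me_k\|_{M,\lambda}^2$. Column weights $v\in[0,1]^n$ are \emph{$(\rho,\lambda)$-balanced} for $A$ if every column of $AD_v$ has $\lambda$-leverage at most $\rho$. The same notions for rows, and for row weights $u\in[0,1]^m$, are defined by transposition.
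\end{definition}

For $\lambda=0$ we recover the usual scores. For $\lambda>0$ these are the ridge leverage scores of \cite{AM}, and they decrease as $\lambda$ grows. The corresponding substitute for the rank is
\[ r_\lambda(M):=\sum_l\frac{\sigma_l(M)^2}{\sigma_l(M)^2+\lambda^2}\le\operatorname{rank}M. \]
Balanced weights are plentiful. By Lemma \ref{lem:halving} below, for $\lambda>0$ every matrix has $(\rho,\lambda)$-balanced weights that equal $1$ outside a set of at most $4r_\lambda(A)/\rho$ columns.

\section{Main results}

The algorithm returns an estimate of the column together with weights, which specify the norm in which that estimate is controlled.

\begin{theorem}\label{thm:main}
Let $1/N\le\rho\le q$, and put
\[ \lambda^2:=K^2\Big(\frac m\rho+\frac nq\Big). \]
There is a polynomial time algorithm which, given the observations and $p,K,\Lambda,\rho,j$, returns $\hat x\in\R^m$ and $w\in(0,1]^m$. For every matrix $A$ with $\|A\|\le\Lambda$, the following hold with probability at least $1-N^{-10}$.
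\begin{enumerate}[\rm(i)]
\item For all $(\rho,\lambda)$-balanced column weights $v$,
\begin{equation}\label{eq:main}
\|D_w(\hat x-x_j)\|^2\le C\Big(\lambda^2\|x_j\|_{AD_v,\lambda}^2+K^2\,\frac{\min\{r_\lambda(A),n\rho\}}{q}\Big).
\end{equation}
\item We have $w_i=1$ for all but at most $CLn\rho/q$ rows.
\item We have $w\ge u$ for all $(q,\lambda)$-balanced row weights $u$.
\end{enumerate}
\end{theorem}

The weights $v$ account for the first obstruction in Example \ref{ex}, and the weights $w$ for the second. The algorithm does not know $u$ or $v$, so one may insert whichever are most favorable.

\begin{proof}[Proof of Theorems \ref{thm:group} and \ref{thm:lowrank}]
In both cases let $v$ be the indicator of $J$. For Theorem \ref{thm:group}, take $\rho=\ell/\delta$ and $I=\{i:w_i=1\}$. The hypothesis on $p$ makes $L\rho/q$ at most a small constant times $\delta$, so (ii) gives $|I|\ge(1-\delta)n$. Moreover $\lambda^2\ell\le2\delta K^2n$ and $n\rho/q\le\delta n$, so (i) gives the error bound. For Theorem \ref{thm:lowrank}, take $\rho=q$ and apply (i), together with (iii) for the indicator of $I$.
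\end{proof}

In the two settings most often studied, no row is lost.

\begin{corollary}\label{cor:standard}
Let $A$ have rank $r$. Suppose either that all its row and column leverage scores are at most $q$, or that all its entries are at most $K$ in absolute value. Then, with probability at least $1-N^{-9}$, every column $x_j$ is estimated with squared error at most
\[ CK^2\,\frac{r+N\ell_j}{q}. \]
\end{corollary}
\begin{proof}
Take $\rho=q$ and run the algorithm once for each $j$. The constant weights $1$ are balanced. In the second case this is because $\|x_k\|^2/\lambda^2\le q$, and likewise for the rows.
\end{proof}

For an $n\times n$ matrix with scores at most $\mu r/n$, the first case requires only $p\ge C_0(\mu r/n)L\log N$. The condition number and the signal strength are otherwise unrestricted. For an arbitrary matrix of low rank, Theorem \ref{thm:main} also yields a Frobenius bound on a large submatrix that is fixed before the sample is drawn.

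\begin{corollary}\label{cor:any}
Let $A$ have rank $r$. There are deterministic sets $I$ and $J$, each omitting at most $4r/q$ indices, such that with probability at least $1-N^{-9}$ the total squared error on $I\times J$ is at most $CK^2Nr/q$.
\end{corollary}
\begin{proof}
Take $\rho=q$ and the weights $u,v$ given by Lemma \ref{lem:halving}. Let $I,J$ be the sets where they equal $1$. Sum \eqref{eq:main} over $J$, using $\sum_{j\in J}\|x_j\|^2_{AD_v,\lambda}\le r$.
\end{proof}

The method also applies to a single entry.

\begin{theorem}\label{thm:entry}
There is a polynomial time algorithm which, given the observations and $p,K,\Lambda,i,j$, returns a number $\hat a$ with the following property. Let $A$ have rank $r$, let $u$ and $v$ be $(q,0)$-balanced row and column weights, and suppose that
\[ \alpha:=\|A^\T e_i\|_{A^\T D_u,0}\qquad\text{and}\qquad\beta:=\|x_j\|_{AD_v,0} \]
are finite. Then, with probability at least $1-N^{-10}$,
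\begin{equation}\label{eq:entry}
|\hat a-A_{ij}|\le\frac{CK}{\sqrt q}\Big(\alpha+\beta+\sqrt N\alpha\beta+\sqrt{r/N}\Big).
\end{equation}
\end{theorem}

For an incoherent matrix one can take $\alpha^2$ and $\beta^2$ to be the leverage scores of row $i$ and column $j$.

We now turn to optimality. An error of the size in Corollary \ref{cor:standard} is forced near every matrix, and not only near a worst one. The next result is a Bayesian form of the oracle bounds in \cite{CP,CFMY}.

\begin{proposition}\label{prop:lower1}
Let $A=U\Sigma V^\T$ be a compact singular value decomposition of rank $r$, and let the noise be $N(0,K^2)$. Put
\[ A_1=A+Kp^{-1/2}Ug\,e_j^\T,\qquad A_2=A+Kp^{-1/2}GV^\T, \]
where $g\in\R^r$ and $G\in\R^{m\times r}$ are standard Gaussian. Both matrices have rank at most $r$. For one of them, every estimator of its $j$-th column has squared error at least $K^2\max\{r,m\ell_j\}/(8p)$ with probability at least $1/36$.
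\end{proposition}

These perturbations have a vanishing effect on the leverage scores as $\sigma_r/K\to\infty$. So Corollary \ref{cor:standard} is sharp for incoherent matrices with $n=O(m)$, up to the logarithmic factor $p/q$.

The product term in \eqref{eq:entry} has no counterpart in such oracle bounds. It cannot be removed either.

\begin{proposition}\label{prop:lower2}
Let $m=n$ and $1\le\mu\le\sqrt{np}$. For every estimator of $A_{11}$, there are a matrix $A$ of rank one, with all leverage scores at most $\mu/n$, and a noise law of level $K$, such that the error is at least $K\mu/(10\sqrt{np})$ with probability at least $1/3$.
\end{proposition}

Here $\sqrt N\alpha\beta$ has order $\mu/\sqrt n$, while the other three terms in \eqref{eq:entry} are $O(\sqrt{\mu/n})$.

\begin{remark}
We do not know whether the factor $L$ in \eqref{eq:q} can be replaced by a power of $\log N$ when $\Lambda/K$ is superpolynomial. We make no claim of optimality for the dependence on $\delta$ in Theorem \ref{thm:group}, for matrices with $n\gg m$, or for each individual matrix in which balancing changes the score of $x_j$ substantially. The arbitrary columns in Theorem \ref{thm:group} must be fixed before the sample is drawn.
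\end{remark}

\subsection{Related results}
Exact completion of incoherent matrices goes back to \cite{CR,CT}. The optimal sampling rate for that problem was obtained recently \cite{Har,Yan}; see \cite{CLY} for nonconvex methods. With noise, Frobenius bounds that do not assume incoherence, such as those of \cite{KLT}, scale with the largest entry of $A$. Bounds for individual rows and entries appear in \cite{AFWZ,CCFMY,TV}, for incoherent matrices with a strong signal. Those of \cite{CCFMY} are proportional to the noise level. They require $np\ge C\kappa^4\mu^2r^2\log^3n$, where $\kappa=\sigma_1/\sigma_r$, and a lower bound on $\sigma_r$. Corollary \ref{cor:standard} is linear in $\mu r$ and needs neither spectral condition.

The closest algorithmic work is that of Kelner, Li, Liu, Sidford and Tian \cite{KLLST}. They complete any matrix of rank $r$ on $99\%$ of its rows and columns from about $N^{1+o(1)}r$ entries, with error at most the Frobenius norm of the noise. Their sample size, like ours, depends logarithmically on the accuracy. The omitted columns depend on the run, and recovering them requires regularity of the whole matrix. We borrow two ideas from that paper: testing the residuals of rows and columns on fresh samples, and treating large unseen residuals as a sparse matrix.

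Weighting rows and columns to reduce coherence was proposed in \cite{CBSW,WZZ}. The leverage estimates in \cite{WZZ} need a sample size that grows with the condition number. The fact that few weights need to be changed is due to Cohen, Lee, Musco, Musco, Peng and Sidford \cite{CLMMPS}. Working in stages with fresh samples is familiar from \cite{HW,JN}, and our three-factor update resembles the pseudoskeleton approximation \cite{GTZ}. Finally, Theorem \ref{thm:group} may be compared with \cite{CXCS}, where a small fraction of the columns is arbitrary, and with \cite{AAAP}, where users with similar binary preferences find one another by adaptive probing.

\section{Overview and outline}

Suppose that we hold an estimate $X$ of $B=A+Z$. Adding the rescaled, sampled residual to $X$ produces an unbiased random perturbation of $B$. The size of this perturbation is governed by the rows and columns of $B-X$, and not by those of $B$. Denoising it gives a better $X$, and we can repeat until the noise level is reached.

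For an arbitrary matrix, many rows and columns will not improve. We reduce their weights until their residuals are harmless. A few huge residual entries may escape notice, so we also clip the residual. The matrix being perturbed is then the weighted $B$ minus an unknown sparse matrix $\Gamma$, over whose norm we have no control.

The main point is a comparison principle. Fix balanced weights $v$, and suppose the current column weights dominate $v$. After the columns are scaled down to $v$, the matrix $\Gamma$ does have small norm. The linear relations among the columns then turn a spectral norm bound on the new error into a much smaller bound on each column. Hence no column is pushed below its weight in $v$. This argument never uses the rank of $B$, or any relation among its rows.

The procedure is run with column $j$ withheld. It produces an incoherent subspace that nearly contains the weighted $x_j$ and is independent of the data in that column. Regression on this subspace gives \eqref{eq:main}.

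Section \ref{sec:tools} collects the tools, and Section \ref{sec:proc} analyzes the procedure. Theorems \ref{thm:main} and \ref{thm:entry} are proved in Section \ref{sec:proof}, and the lower bounds in Section \ref{sec:lower}.

\section{Preliminary tools}\label{sec:tools}

We state the first two lemmas for columns and use them for rows as well. For $\lambda>0$, solving the least squares problem gives $\|x\|_{M,\lambda}^2=x^\T(MM^\T+\lambda^2I)^{-1}x$. So if $M$ has singular values $s_l$ and right singular vectors $V_{\cdot l}$, then
\begin{equation}\label{eq:lev}
\lev_k^\lambda(M)=\sum_l\frac{s_l^2}{s_l^2+\lambda^2}V_{kl}^2.
\end{equation}
In particular, the column leverages add up to $r_\lambda(M)$, and so do the row leverages.

\begin{lemma}\label{lem:lev}
Let $\lambda\ge0$ and $t:=\lev_k^\lambda(M)^{1/2}$.
\begin{enumerate}[\rm(a)]
\item If $\|S\|,\|D\|\le1$, then $\|Sx\|_{SM,\lambda}\le\|x\|_{M,\lambda}\le\|x\|_{MD,\lambda}$.
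\item For any $Q$, we have $\|QMe_k\|\le t(\|QM\|+\lambda\|Q\|)$.
\item If $\lambda>0$, then $\lev_k^\lambda(M+F)^{1/2}\le t(1+\|F\|/\lambda)+\|Fe_k\|/\lambda$.
\item Suppose $t\le1/2$, and let $M'$ be $M$ with column $k$ replaced by zero. Then $\|x\|_{M',\lambda}\le2\|x\|_{M,\lambda}$ for all $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is immediate from the definition. Write $Me_k=Mc+\lambda f$ with $\|c\|^2+\|f\|^2=t^2$. Multiplying by $Q$ gives (b). The identity
\[ (M+F)e_k=(M+F)c+\lambda f+Fe_k-Fc \]
gives (c). For (d), we have $(1-c_k)Me_k=M'c+\lambda f$ and $|c_k|\le1/2$, so $\|Me_k\|_{M',\lambda}\le1$. Substituting this into a representation $x=Mc'+\lambda f'$ adds at most $|c_k'|$ to its cost.
\end{proof}

By \emph{halving at level $\theta$} we mean the following process: while some column has $\lambda$-leverage above $\theta$, divide its weight by two. The counting statement below is a version of the reweighting lemma of \cite{CLMMPS}.

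\begin{lemma}\label{lem:halving}
Let $\lambda>0$ and $M=M_0D_z$. Halving at level $\theta$ terminates, and it changes at most $4r_\lambda(M)/\theta$ weights. If $v$ is $(\theta/4,\lambda)$-balanced for $M_0$ and $z\ge v$ initially, then $z\ge v$ throughout.
\end{lemma}
\begin{proof}
A column of norm at most $\lambda\sqrt\theta$ is never halved, so the process stops. By Lemma \ref{lem:lev}(a), a halving divides the leverage of the halved column by at most four, and does not decrease that of any other. Each changed column therefore ends with leverage above $\theta/4$. The final leverages add up to at most $r_\lambda(M)$, which gives the count. Finally, if $z\ge v$ and $z_k<2v_k$, then
\[ \lev_k^\lambda(M_0D_z)=z_k^2\|M_0e_k\|^2_{M_0D_z,\lambda}\le4v_k^2\|M_0e_k\|^2_{M_0D_v,\lambda}\le\theta, \]
so column $k$ is not halved.
\end{proof}

\begin{lemma}\label{lem:sparse}
\begin{enumerate}[\rm(a)]
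\item If the rows of $F$ have $\ell_1$ norm at most $a$ and its columns have $\ell_1$ norm at most $b$, then $\|F\|\le\sqrt{ab}$.
\item If the rows of $F$ have Euclidean norm at most $a$ and each column has at most $s$ nonzero entries, then $\|F\|\le a\sqrt s$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, $(Fx)_i^2\le a\sum_k|F_{ik}|x_k^2$ in the first case, and $(Fx)_i^2\le a^2\sum_{k:F_{ik}\ne0}x_k^2$ in the second. Sum over $i$.
\end{proof}

We use the matrix Bernstein inequality in the following form, which includes vectors and scalars.

\begin{lemma}[{\cite[Theorem 1.6]{Tr}}]\label{lem:bern}
Let $S_k$ be independent centered random matrices with at most $N$ rows and at most $N$ columns. Suppose $\|S_k\|\le b$, and that $\|\sum\E S_kS_k^\T\|$ and $\|\sum\E S_k^\T S_k\|$ are at most $\nu$. Then, with probability at least $1-N^{-20}$,
\[ \Big\|\sum S_k\Big\|\le C\big(\sqrt{\nu\log N}+b\log N\big). \]
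\end{lemma}

\begin{lemma}\label{lem:reg}
Let $U\in\R^{m\times d}$ have orthonormal columns, and rows of squared norm at most $2\theta$. Let $P$ be a diagonal matrix of independent Bernoulli variables with mean $\pi\ge C\theta\log N$, and fix $y\in\R^m$. With probability at least $0.95$, the matrix $Q:=(U^\T PU)^{-1}U^\T P$ exists and satisfies
\[ QU=I,\qquad\|Q\|^2\le2/\pi,\qquad\|Qy\|\le15\|y\|. \]
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:bern} to $\pi^{-1}U^\T PU-I$, with $b=\nu=2\theta/\pi$. It gives $U^\T PU\succeq(\pi/2)I$ with probability at least $0.99$. Since $QQ^\T=(U^\T PU)^{-1}$, the first two claims follow. Also
\[ \E\|\pi^{-1}U^\T Py\|^2\le(1+2\theta/\pi)\|y\|^2\le2\|y\|^2. \]
By Markov's inequality, $\|\pi^{-1}U^\T Py\|\le\sqrt{50}\,\|y\|$ with probability at least $0.96$. This gives the third claim.
\end{proof}

\section{The reweighting procedure}\label{sec:proc}

In this section $B$ is an arbitrary deterministic $m\times n$ matrix. A \emph{batch} is a random set of positions that contains each position independently with probability $\pi$. We observe $B$ on $4T$ independent batches, where $T\le N^2$. The operator $P_\Omega$ sets to zero the entries outside $\Omega$.

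\begin{proposition}\label{prop:learn}
Let $\lambda>0$ and $\theta,\theta'\ge1/N$. Suppose that
\[ \pi\ge C_1\max\{\theta,\theta'\}\log N\qquad\text{and}\qquad\|B\|\le2^T\lambda\min\{\theta,\theta'\}, \]
where $C_1$ is a large absolute constant. A polynomial time procedure returns a matrix $X$ and weights $w\in(0,1]^m$, $z\in(0,1]^n$ for which the following hold with probability at least $1-N^{-15}$.
\begin{enumerate}[\rm(a)]
\item The rows of $D_wXD_z$ have $\lambda$-leverage at most $\theta$, and its columns have $\lambda$-leverage at most $\theta'$.
\item If $u$ are $(10^{-4}\theta,\lambda)$-balanced row weights for $B$, then $w\ge u$ and $\|D_u(B-X)D_z\|\le2\lambda$.
\item If $v$ are $(10^{-4}\theta',\lambda)$-balanced column weights for $B$, then $z\ge v$ and $\|D_w(B-X)D_v\|\le2\lambda$.
\item At most $CTn\theta'/\theta$ of the weights $w_i$ differ from $1$.
\end{enumerate}
\end{proposition}

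\subsection{Description}
Put $\eta:=1/100$ and $\tau:=10^5\sqrt{\theta\theta'}$. Let $[t]$ be the point of the interval $[-\tau,\tau]$ nearest to $t$, and apply this clipping to matrices entrywise. The state consists of $X,w,z$ and a scale $\eps$. Initially $X=0$, all weights are $1$, and $\eps=2^T\lambda$. For a given state, write
\[ \widetilde B:=\eps^{-1}D_wBD_z,\qquad\widetilde X:=\eps^{-1}D_wXD_z,\qquad\Delta:=\widetilde B-\widetilde X. \]
There are $T$ rounds. Each uses four fresh batches $\Omega_1,\dots,\Omega_4$ and has three steps.

\emph{Step 1.} Form $Y_k:=\widetilde X+\pi^{-1}P_{\Omega_k}[\Delta]$ for $k=1,2,3$. Find an $n\times m$ matrix $G$ satisfying the convex constraints
\begin{equation}\label{eq:G}
\begin{gathered}
\|\eta G\|\le1,\qquad\|GY_1\|\le2,\qquad\|Y_1G\|\le2,\qquad\|Y_1-Y_1GY_1\|\le5\eta,\\
\text{the rows of $\eta G$ and of $GY_1$ have norm at most $1000\sqrt{\theta'}$,}\\
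\text{the columns of $\eta G$ and of $Y_1G$ have norm at most $1000\sqrt{\theta}$.}
\end{gathered}
\end{equation}
If none is found, stop with an arbitrary output. Set $X^+:=\eps D_w^{-1}Y_2GY_3D_z^{-1}$.

\emph{Step 2.} Let $R:=2(\widetilde B-Y_2GY_3)$, whose entries on $\Omega_4$ are known. For each row $i$, let $d_i$ be the largest $d\in(0,1]$ such that
\[ \hat\varphi_i(d):=\pi^{-1}\sum_{k:(i,k)\in\Omega_4}[dR_{ik}]^2\le\theta/2. \]
Define $d_k'$ for each column of $R$ in the same way, with threshold $\theta'/2$.

\emph{Step 3.} Replace $X,\eps,w_i,z_k$ by $X^+,\eps/2,d_iw_i,d_k'z_k$. Using $1$-leverage, halve the columns of the new $\widetilde X$ at level $\theta'$, and then its rows at level $\theta$, updating $z$ and $w$ accordingly.

\subsection{Proof of Proposition \ref{prop:learn}}
Fix $u,v$ as in (b) and (c); the zero vectors are always allowed. None of the random events below depends on this choice. We show that every round preserves the following properties.
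\begin{enumerate}[(P1)]
\item The rows and columns of $\widetilde X$ have $1$-leverage at most $\theta$ and $\theta'$, respectively.
\item The rows and columns of $[\Delta]$ have squared norm at most $\theta$ and $\theta'$, respectively.
\item $\|[\Delta]\|\le1$.
\item $w\ge u$ and $z\ge v$.
\item The rows of $\eps^{-1}D_u(B-X)D_z$ have norm at most $\sqrt\theta/4$. The columns of $\eps^{-1}D_w(B-X)D_v$ have norm at most $\sqrt{\theta'}/4$.
\end{enumerate}
Initially $\|\Delta\|\le\min\{\theta,\theta'\}\le1/16$. So nothing is clipped, and all five properties hold.

Condition on the past, and suppose the properties hold at the start of a round, so that $\eps\ge2\lambda$. We give the arguments for rows. Those for columns follow by transposing and exchanging $Y_2$ with $Y_3$.

\medskip\noindent\emph{The clipped part.}
Put
\[ \Gamma:=\Delta-[\Delta],\qquad M:=\widetilde X+[\Delta]=\widetilde B-\Gamma,\qquad S:=D_uD_w^{-1}. \]
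By (P4), $\|S\|\le1$. By (P2), $\Gamma$ has at most $\theta/\tau^2=10^{-10}/\theta'$ nonzero entries in each row, and at most $\theta'/\tau^2=10^{-10}/\theta$ in each column. Since $|\Gamma_{ik}|\le|\Delta_{ik}|$, property (P5) shows that the rows of $S\Gamma$ have norm at most $\sqrt\theta/4$. Lemma \ref{lem:sparse}(b) and Cauchy--Schwarz now give
\begin{equation}\label{eq:gamma}
\|S\Gamma\|\le10^{-5},\qquad\sum_k|(S\Gamma)_{ik}|\le\tfrac14\cdot10^{-5}\sqrt{\theta/\theta'}\quad\text{for all }i.
\end{equation}

\medskip\noindent\emph{Step 1 is feasible.}
Write $Y_k=M+E_k$. Apply Lemma \ref{lem:bern} with $b=\tau/\pi$ and $\nu=\max\{\theta,\theta'\}/\pi$. Each of the three bounds $\|E_k\|\le\eta$ then fails with probability at most $N^{-20}$, and we assume that they hold. By (P1)--(P3) and Lemma \ref{lem:lev}(c),
\begin{equation}\label{eq:levM}
\text{the rows and columns of $M$ have $1$-leverage at most $9\theta$ and $9\theta'$.}
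\end{equation}
Their $\eta$-leverages are larger by a factor of at most $\eta^{-2}$.

Let $G_0:=M^\T(MM^\T+\eta^2I)^{-1}$. The singular value decomposition gives
\[ \|\eta G_0\|\le\tfrac12,\qquad\|G_0M\|\le1,\qquad\|MG_0\|\le1,\qquad\|M-MG_0M\|\le\eta/2. \]
By \eqref{eq:lev}, the $k$-th rows of $\eta G_0$ and of $G_0M$ have norm at most $\lev_k^\eta(M)^{1/2}\le300\sqrt{\theta'}$. Replacing $M$ by $Y_1$, we get
\[ \|G_0Y_1\|\le\tfrac32,\qquad\|Y_1-Y_1G_0Y_1\|\le4\eta, \]
and the rows of $G_0Y_1$ have norm at most $600\sqrt{\theta'}$. Together with the transposed bounds, this shows that $G_0$ satisfies \eqref{eq:G} with room to spare.

\medskip\noindent\emph{The new error.}
Let $G$ be the solution found in Step 1, which depends only on $Y_1$. Each of $M,Y_2,Y_3$ is within $2\eta$ of $Y_1$. Hence, for any $Y,Y'$ among these three,
\begin{equation}\label{eq:three}
\|M-YGY'\|\le\eta+5\eta+4\eta+4\eta+4\eta\le\tfrac15.
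\end{equation}
The matrix $H:=GY_3$ has norm at most $4$, and its rows have norm at most $3000\sqrt{\theta'}$. Both $H$ and these two bounds depend only on $\Omega_1$ and $\Omega_3$.

Row $i$ of $E_2H$ is $\sum_k(E_2)_{ik}H_{k\cdot}$. Conditionally on $H$, Lemma \ref{lem:bern} applies to it with $\nu=C\theta\theta'/\pi$ and $b=C\sqrt\theta\,\theta'/\pi$. Except with probability $mN^{-20}$, we obtain that
\begin{equation}\label{eq:EH}
\text{all rows of $E_2H$ have norm at most $\sqrt\theta/100$.}
\end{equation}
Let $F:=M-Y_2GY_3=M(I-H)-E_2H$, so that $R=2(F+\Gamma)$. By \eqref{eq:three}, $\|M(I-H)\|\le1/5$. Using \eqref{eq:levM}--\eqref{eq:EH} and Lemma \ref{lem:lev}(b), and then symmetry, we find
\begin{equation}\label{eq:F}
\|F\|\le\tfrac15,\qquad\|F_{i\cdot}\|\le16\sqrt\theta,\qquad\|F_{\cdot k}\|\le16\sqrt{\theta'}.
\end{equation}

\medskip\noindent\emph{Property \rm(P5).}
We have the identity
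\begin{equation}\label{eq:key}
\tfrac12SR=S\widetilde B(I-H)+S\Gamma H-SE_2H.
\end{equation}
The rows of $S\widetilde B=\eps^{-1}D_uBD_z$ have $1$-leverage at most $10^{-4}\theta$, because $u$ is balanced, $\eps\ge\lambda$ and $\|D_z\|\le1$. Moreover
\[ \|S\widetilde B(I-H)\|\le\|M(I-H)\|+5\|S\Gamma\|\le1. \]
By Lemma \ref{lem:lev}(b), the rows of the first term in \eqref{eq:key} have norm at most $0.06\sqrt\theta$. By \eqref{eq:gamma} and the bound on the rows of $H$, those of the second have norm at most $0.01\sqrt\theta$. The third is covered by \eqref{eq:EH}. Consequently
\begin{equation}\label{eq:SR}
\|(SR)_{i\cdot}\|\le\sqrt\theta/4\quad\text{for all }i,\qquad\|SR\|\le2(\|F\|+\|S\Gamma\|)\le1.
\end{equation}
Now $SR=(\eps/2)^{-1}D_u(B-X^+)D_z$, and weights only decrease. So (P5) holds after the round.

\medskip\noindent\emph{Properties \rm(P1), (P2) \emph{and} (P4).}
Condition on the first three batches, and let $\varphi_i(d):=\sum_k[dR_{ik}]^2$. Both $\varphi_i$ and $\hat\varphi_i$ are continuous and nondecreasing. Let $d_i^-$ and $d_i^+$ be the largest $d\in(0,1]$ with $\varphi_i(d)\le\theta/4$ and $\varphi_i(d)\le\theta$, respectively. Apply Lemma \ref{lem:bern} at these two points, with $b=\tau^2/\pi$ and $\nu=\tau^2\theta/\pi$. Except with probability $2mN^{-20}$, we get $|\hat\varphi_i-\varphi_i|\le\theta/4$ at both points, for every $i$. It follows that
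\begin{equation}\label{eq:d}
d_i^-\le d_i\le d_i^+.
\end{equation}
The upper bound gives (P2), which further decreases of the weights preserve. By \eqref{eq:SR}, $\varphi_i(u_i/w_i)\le\theta/16$. So the lower bound gives $d_iw_i\ge u_i$.

It remains to consider the halving. Since $\eps/2\ge\lambda$, the rows of $2S\widetilde B$ also have $1$-leverage at most $10^{-4}\theta$. By \eqref{eq:SR} and Lemma \ref{lem:lev}(c), the rows of
\[ (\eps/2)^{-1}D_uX^+D_z=2S\widetilde B-SR \]
have $1$-leverage at most $(0.02+0.25)^2\theta\le\theta/4$. This stays true when $z$ decreases. Lemma \ref{lem:halving} therefore shows that halving preserves $w\ge u$, which proves (P4). Property (P1) holds by construction, since halving rows does not increase the leverage of a column.

\medskip\noindent\emph{Property \rm(P3).}
The new residual is $\Delta^+=2D(F+\Gamma)D'$, for diagonal matrices $0\preceq D,D'\preceq I$. Put $F':=2DFD'$. Entrywise,
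\[ \big|[\Delta^+]_{ik}-F'_{ik}\big|\le2\tau\,\mathbf 1_{\{\Gamma_{ik}\ne0\}}+(F'_{ik})^2/\tau. \]
By \eqref{eq:F} and the sparsity of $\Gamma$, the rows of $[\Delta^+]-F'$ have $\ell_1$ norm at most $1026\,\theta/\tau$, and its columns have $\ell_1$ norm at most $1026\,\theta'/\tau$. Lemma \ref{lem:sparse}(a) gives
\[ \|[\Delta^+]\|\le\tfrac25+1026\cdot10^{-5}\le1. \]

\medskip\noindent\emph{Conclusion.}
A round fails with probability at most $(3+3N)N^{-20}$, so all rounds succeed with probability at least $1-N^{-15}$. At the end $\eps=\lambda$, and (a) is (P1). The bound \eqref{eq:gamma} used only (P2), (P4) and (P5), so it holds for the final state. Thus
\[ \lambda^{-1}\|D_u(B-X)D_z\|=\|S\Delta\|\le\|[\Delta]\|+\|S\Gamma\|\le2. \]
With (P4) this proves (b), and (c) is symmetric.

For (d), consider one round. By \eqref{eq:F} and the sparsity of $\Gamma$, each column of $[R]$ has squared norm at most $1025\,\theta'$. So $\sum_i\varphi_i(1)\le1025\,n\theta'$. By \eqref{eq:d}, $d_i<1$ requires $\varphi_i(1)>\theta/4$, and this happens for at most $4100\,n\theta'/\theta$ rows. After the columns have been halved, $r_1(\widetilde X)\le n\theta'$. Lemma \ref{lem:halving} then shows that at most $4n\theta'/\theta$ rows are halved. Summing over the rounds gives (d).

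Finally, we bound the running time. In a successful round, $\|\widetilde X\|$ grows to at most $2\|\widetilde X\|+4$, so it stays below $2^{T+2}$. Hence each row or column is halved $O(T+\log N)$ times per round. The feasible set of \eqref{eq:G} is bounded, and it contains a ball of radius $2^{-O(T)}N^{-O(1)}$ about $G_0$. The ellipsoid method therefore finds $G$ in polynomial time. A run that exceeds these bounds is stopped. \qed

\section{Proof of Theorems \ref{thm:main} and \ref{thm:entry}}\label{sec:proof}

The two algorithms begin in the same way. For Theorem \ref{thm:main}, let $A'$ and $Z'$ be $A$ and $Z$ with column $j$ replaced by zero. For Theorem \ref{thm:entry}, replace row $i$ by zero as well, and take $\rho=q$. Put $B:=A'+Z'$.

Let $T:=\lceil100L\rceil$. Since $q\ge1/N$, we have $T\le N^2$. Define $\pi$ by $1-(1-\pi)^{4T}=p$, so that
\begin{equation}\label{eq:pi}
\pi\ge p/(4T)\ge(C_0/500)\,q\log N.
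\end{equation}
The observed set has the law of a union of $4T$ independent batches. We generate such batches from their conditional law given this union. When working with $B$, we redraw the sample positions inside the zeroed row and column. Thus whatever we compute from $B$ is independent of both the original batches and the noise in that row and column.

\begin{lemma}\label{lem:sub}
From the samples of $B$ one can compute $X,w,z$ in polynomial time so that the following hold with probability at least $1-N^{-14}$. Let $U\Sigma V^\T$ be the part of the singular value decomposition of $\widetilde X:=\lambda^{-1}D_wXD_z$ with singular values above $10$, and let $d$ be its rank.
\begin{enumerate}[\rm(a)]
\item If $u$ is $(q,\lambda)$-balanced and $v$ is $(\rho,\lambda)$-balanced for $A$, then $w\ge u$, $z\ge v$, and
\[ \|D_u(A'-X)D_z\|\le3\lambda,\qquad\|D_w(A'-X)D_v\|\le3\lambda. \]
\item The rows of $U$ and $V$ have squared norm at most $Cq$ and $C\rho$, respectively.
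\item $d\le C\min\{r_\lambda(A),n\rho\}$.
\item At most $CLn\rho/q$ of the weights $w_i$ differ from $1$.
\end{enumerate}
The constants do not depend on $C_0$.
\end{lemma}
\begin{proof}
An $a\times b$ submatrix of $Z$ has norm at most $CK(\sqrt a+\sqrt b+t)$ with probability at least $1-2e^{-t^2}$; see \cite[Theorem 4.4.5]{Ver}. Recall that $m,n\ge\log N$. So with probability at least $1-N^{-15}$, the columns of $Z'$ have norm at most $CK\sqrt m\le C\lambda\sqrt\rho$, its rows have norm at most $C\lambda\sqrt q$, and
\[ \|Z'\|\le CK\sqrt N\le C\lambda\sqrt q\le\lambda. \]
Condition on such a $Z'$. By parts (d), (a) and (c) of Lemma \ref{lem:lev}, applied in that order, all weights $u$ and $v$ as in (a) are $(C_2q,\lambda)$-balanced and $(C_2\rho,\lambda)$-balanced for $B$, where $C_2\ge1$ is absolute.

Apply Proposition \ref{prop:learn} with $\theta=10^4C_2q$ and $\theta'=10^4C_2\rho$. Its first hypothesis follows from \eqref{eq:pi} when $C_0$ is large. The second holds because $\|B\|\le\Lambda+\lambda\le\lambda e^L/N$. We obtain (a) and (d). Part (b) follows from \eqref{eq:lev}, and it implies $d=\|V\|_F^2\le Cn\rho$.

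For the other bound on $d$, use Lemma \ref{lem:halving} to choose $(\rho,\lambda)$-balanced weights $v$ for $A$ that equal $1$ on a set $J$ with $|J^c|\le4r_\lambda(A)/\rho$. Then $z=1$ on $J$, and by (a),
\[ \|\widetilde X_{\cdot J}-\lambda^{-1}D_wA'_{\cdot J}\|\le3. \]
At most $2r_\lambda(A)$ singular values of $A$ exceed $\lambda$. By Weyl's inequality, at most that many singular values of $\widetilde X_{\cdot J}$ exceed $4$.

On the other hand, (b) gives $\|V_{J^c\cdot}\|_F^2\le Cr_\lambda(A)$. So at least $d-Cr_\lambda(A)$ singular values of $V_{J\cdot}$ are at least $1/2$. Since $U^\T\widetilde X_{\cdot J}=\Sigma V_{J\cdot}^\T$, at least that many singular values of $\widetilde X_{\cdot J}$ are at least $5$. Hence $d\le Cr_\lambda(A)$.
\end{proof}

From now on we condition on an outcome for which Lemma \ref{lem:sub} holds.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Parts (ii) and (iii) are contained in Lemma \ref{lem:sub}. The balanced weights $v$ form a compact set, so it suffices to prove (i) for one $v$ minimizing $\beta:=\|x_j\|_{AD_v,\lambda}$.

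By Lemma \ref{lem:lev}(d), $x_j=A'D_vc+\lambda f$ with $\|c\|,\|f\|\le2\beta$. Put $\tilde c:=D_z^{-1}D_vc$, so that $\|\tilde c\|\le2\beta$. Since $\|\widetilde X-U\Sigma V^\T\|\le10$, Lemma \ref{lem:sub}(a) gives
\begin{equation}\label{eq:decomp}
D_wx_j=Ug+y,\qquad g:=\lambda\Sigma V^\T\tilde c,\qquad\|y\|\le28\lambda\beta.
\end{equation}

Let $\xi$ be the $j$-th column of $Z$. For $1\le t\le4T$, let $P_t$ be the coordinate projection onto the entries of column $j$ in batch $t$. Let $Q_t:=(U^\T P_tU)^{-1}U^\T P_t$, or $Q_t:=0$ if the inverse does not exist. The algorithm computes
\[ \hat g_t:=Q_tD_w(x_j+\xi). \]
Call $t$ \emph{good} if the conclusions of Lemma \ref{lem:reg} hold for $Q_t$ and $y$. These events are independent of each other and of $\xi$. By \eqref{eq:pi} and Lemma \ref{lem:sub}(b), each has probability at least $0.95$. Since $4T\ge400\log N$, Hoeffding's inequality shows that more than half of the indices are good, except with probability $N^{-20}$. For good $t$,
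\begin{equation}\label{eq:ghat}
\hat g_t=g+Q_ty+Q_tD_w\xi,\qquad\|Q_ty\|\le C\lambda\beta.
\end{equation}
For good $t$ and any vector $a$ that does not depend on $\xi$, the sub-Gaussian tail bound gives
\begin{equation}\label{eq:noise}
|a^\T Q_tD_w\xi|\le CK\|a\|\sqrt{\pi^{-1}\log N}\le CK\|a\|/\sqrt q,
\end{equation}
except with probability $N^{-20}$. Apply this to the $d$ coordinate vectors. With probability at least $1-N^{-15}$, all good $t$ then satisfy
\[ \|\hat g_t-g\|\le\varrho:=C\big(\lambda\beta+K\sqrt{d/q}\big). \]

We finish with the usual median selection; see \cite{HS}. Among the balls that are centered at some $\hat g_t$ and contain more than half of the $4T$ estimates, take a smallest, and let $\hat g$ be its center. This ball has radius at most $2\varrho$ and contains a good estimate, so $\|\hat g-g\|\le3\varrho$. Output $\hat x:=D_w^{-1}U\hat g$. By \eqref{eq:decomp},
\[ \|D_w(\hat x-x_j)\|\le3\varrho+28\lambda\beta. \]
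Now \eqref{eq:main} follows from Lemma \ref{lem:sub}(c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:entry}]
Here $\lambda=K\sqrt{N/q}$ and $d\le Cr$. By Lemma \ref{lem:lev}(d), used with $\lambda=0$, there are vectors $c,c'$ such that
\[ x_j=AD_vc,\qquad A^\T e_i=A^\T D_uc',\qquad c_j=c'_i=0,\qquad\|c\|\le2\beta,\qquad\|c'\|\le2\alpha. \]
Therefore $A_{ij}=c'^\T D_uA'D_vc$. Replace the $(i,j)$ entry of the data, and of the noise, by zero. The signal in column $j$ is then $A'D_vc$, and the signal in row $i$ is $A'^\T D_uc'$. The noise vectors in this row and this column are independent.

For each batch, regress the column on $U$ as in the previous proof. In the same way, regress the row, weighted by $z$, on $V$. Call the results $\hat g_t$ and $\hat h_t$, and output a median $\hat a$ of the numbers
\[ \hat a_t:=\lambda^{-1}\hat h_t^\T\Sigma^{-1}\hat g_t. \]
Each $t$ is good for both regressions with probability at least $0.9$, independently of the other indices. So more than half of the indices are good for both, except with probability $N^{-20}$. It suffices to bound $|\hat a_t-A_{ij}|$ for these.

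Put $\tilde c:=D_z^{-1}D_vc$ and $\tilde c':=D_w^{-1}D_uc'$. As in \eqref{eq:ghat}, we have $\hat g_t=g+g_1+g_2$ and $\hat h_t=h+h_1+h_2$. Here $g_2$ and $h_2$ are the noise terms, and
\[ g=\lambda\Sigma V^\T\tilde c,\qquad h=\lambda\Sigma U^\T\tilde c',\qquad\|g_1\|\le C\lambda\beta,\qquad\|h_1\|\le C\lambda\alpha. \]
Lemma \ref{lem:sub}(a) implies $\|D_u(A'-X)D_v\|\le3\lambda$. So the main term is
\[ \lambda^{-1}h^\T\Sigma^{-1}g=\lambda\tilde c'^\T U\Sigma V^\T\tilde c=c'^\T D_uXD_vc+O(\lambda\alpha\beta)=A_{ij}+O(\lambda\alpha\beta). \]
The vectors $\lambda^{-1}\Sigma^{-1}h$ and $\lambda^{-1}\Sigma^{-1}h_1$ have norm $O(\alpha)$, and the corresponding vectors for $g$ and $g_1$ have norm $O(\beta)$. The other three terms without noise are therefore $O(\lambda\alpha\beta)$. By \eqref{eq:noise}, the terms with exactly one noise factor are $O(K(\alpha+\beta)/\sqrt q)$.

Finally, $\|h_2\|\le CK\sqrt{d/q}$, and $h_2$ does not depend on the noise in column $j$. One more application of \eqref{eq:noise} gives
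\[ \lambda^{-1}|h_2^\T\Sigma^{-1}g_2|\le\frac{CK^2\sqrt d}{\lambda q}\le\frac{CK}{\sqrt q}\sqrt{\frac rN}. \]
Adding these estimates and taking a union bound over $t$ proves \eqref{eq:entry}.
\end{proof}

\section{Proof of Propositions \ref{prop:lower1} and \ref{prop:lower2}}\label{sec:lower}

\begin{proof}[Proof of Proposition \ref{prop:lower1}]
Let $P$ project onto the observed entries of column $j$, and $P_i$ onto those of row $i$. Given the data, the $j$-th column is Gaussian in both cases. The trace $\omega$ of its covariance equals
\[ \frac{K^2}{p}\tr\big(I+p^{-1}U^\T PU\big)^{-1}\qquad\text{or}\qquad\frac{K^2}{p}\sum_{i=1}^mV_{j\cdot}\big(I+p^{-1}V^\T P_iV\big)^{-1}V_{j\cdot}^\T, \]
respectively. Let $\omega_0$ be $K^2r/p$ in the first case and $K^2m\ell_j/p$ in the second. Then $\omega\le\omega_0$. By operator convexity of the inverse, $\E\omega\ge\omega_0/2$. Hence $\Prob(\omega\ge\omega_0/4)\ge1/3$.

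By Anderson's inequality \cite{And}, a Gaussian measure gives the most mass to a ball of given radius when the ball is centered at the mean. So, given the data, the squared error of any estimator stochastically dominates the squared norm $W$ of a centered Gaussian vector with $\E W=\omega$. Since $\E W^2\le3\omega^2$, the Paley--Zygmund inequality gives $\Prob(W\ge\omega/2)\ge1/12$. Choose the case in which $\omega_0$ is larger.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower2}]
Let $A=\frac{K}{10\sqrt{np}}ab^\T$, where $a_1=\pm\sqrt\mu$, $b_1=\sqrt\mu$, and all other coordinates of $a$ and $b$ are independent uniform signs. The leverage scores are at most $\mu/n$, and $|A_{ik}|\le K$. Given $A$, let the entries of $A+Z$ independently take the values $\pm K$, with means $A_{ik}$. By Hoeffding's lemma, this noise has level $K$.

Let $\Prob_\pm$ be the laws of the data for the two signs of $a_1$, and let $\Prob_0$ be the law for $A=0$. Let $A',a',b'$ be an independent copy with the same sign of $a_1$. Then
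\[ 1+\chi^2(\Prob_\pm,\Prob_0)=\E\prod_{i,k}\Big(1+\frac{pA_{ik}A'_{ik}}{K^2}\Big)\le\E\exp\Big(\frac{\langle a,a'\rangle\langle b,b'\rangle}{100n}\Big). \]
The two inner products equal $\mu+S_1$ and $\mu+S_2$, where $S_1,S_2$ are independent sums of $n-1$ uniform signs. Since $\mu^2\le n$, their product is at most $2n+S_1^2+S_2^2$. Also $\E\exp(tS_1^2/n)\le(1-2t)^{-1/2}$ for $0\le t<1/2$. So the right-hand side is at most $e^{0.02}/0.98<1.05$.

It follows that $\Prob_+$ and $\Prob_-$ are at total variation distance at most $\sqrt{0.05}<1/3$. Under these two laws, $A_{11}$ takes the values $\pm K\mu/(10\sqrt{np})$. So under one of them, the error of any given estimator is at least $|A_{11}|$ with probability at least $1/3$. The same then holds for some fixed choice of the signs.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AFWZ} E. Abbe, J. Fan, K. Wang, Y. Zhong, \emph{Entrywise eigenvector analysis of random matrices with low expected rank}, Ann. Statist. 48 (2020).

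\bibitem{AM} A. El Alaoui, M. Mahoney, \emph{Fast randomized kernel ridge regression with statistical guarantees}, NeurIPS 2015.

\bibitem{AAAP} N. Alon, B. Awerbuch, Y. Azar, B. Patt-Shamir, \emph{Tell me who I am: an interactive recommendation system}, Theory Comput. Syst. 45 (2009).

\bibitem{And} T. W. Anderson, \emph{The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities}, Proc. Amer. Math. Soc. 6 (1955).

\bibitem{CLY} J.-F. Cai, X. Lu, J. You, \emph{Near-optimal nonconvex matrix completion}, arXiv:2609.17048.

\bibitem{CP} E. Cand\`es, Y. Plan, \emph{Matrix completion with noise}, Proc. IEEE 98 (2010).

\bibitem{CR} E. Cand\`es, B. Recht, \emph{Exact matrix completion via convex optimization}, Found. Comput. Math. 9 (2009).

\bibitem{CT} E. Cand\`es, T. Tao, \emph{The power of convex relaxation: near-optimal matrix completion}, IEEE Trans. Inform. Theory 56 (2010).

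\bibitem{CBSW} Y. Chen, S. Bhojanapalli, S. Sanghavi, R. Ward, \emph{Completing any low-rank matrix, provably}, J. Mach. Learn. Res. 16 (2015).

\bibitem{CCFMY} Y. Chen, Y. Chi, J. Fan, C. Ma, Y. Yan, \emph{Noisy matrix completion: understanding statistical guarantees for convex relaxation via nonconvex optimization}, SIAM J. Optim. 30 (2020).

\bibitem{CFMY} Y. Chen, J. Fan, C. Ma, Y. Yan, \emph{Inference and uncertainty quantification for noisy matrix completion}, Proc. Natl. Acad. Sci. USA 116 (2019).

\bibitem{CXCS} Y. Chen, H. Xu, C. Caramanis, S. Sanghavi, \emph{Matrix completion with column manipulation: near-optimal sample-robustness-rank tradeoffs}, IEEE Trans. Inform. Theory 62 (2016).

\bibitem{CLMMPS} M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford, \emph{Uniform sampling for matrix approximation}, ITCS 2015.

\bibitem{GTZ} S. Goreinov, E. Tyrtyshnikov, N. Zamarashkin, \emph{A theory of pseudoskeleton approximations}, Linear Algebra Appl. 261 (1997).

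\bibitem{HW} M. Hardt, M. Wootters, \emph{Fast matrix completion without the condition number}, COLT 2014.

\bibitem{Har} E. Hariri, \emph{Optimal matrix completion}, arXiv:2611.40571.

\bibitem{HS} D. Hsu, S. Sabato, \emph{Loss minimization and parameter estimation with heavy tails}, J. Mach. Learn. Res. 17 (2016).

\bibitem{JN} P. Jain, P. Netrapalli, \emph{Fast exact matrix completion with finite samples}, COLT 2015.

\bibitem{KLLST} J. Kelner, J. Li, A. Liu, A. Sidford, K. Tian, \emph{Matrix completion in almost-verification time}, FOCS 2023; arXiv:2308.03661.

\bibitem{KLT} V. Koltchinskii, K. Lounici, A. Tsybakov, \emph{Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion}, Ann. Statist. 39 (2011).

\bibitem{OVW} S. O'Rourke, V. Vu, K. Wang, \emph{Random perturbation of low rank matrices: Improving classical bounds}, Linear Algebra Appl. 540 (2018); arXiv:1311.2657.

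\bibitem{TV} L. Tran, V. Vu, \emph{Fast exact recovery of noisy matrix from few entries: the infinity norm approach}, preprint, 2025.

\bibitem{Tr} J. Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math. 12 (2012).

\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\bibitem{WZZ} S. Wang, T. Zhang, Z. Zhang, \emph{Adjusting leverage scores by row weighting: a practical approach to coherent matrix completion}, arXiv:1412.7938.

\bibitem{Yan} H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, B. Zhou, \emph{Achieving order-optimal matrix completion via nuclear norm minimization}, arXiv:2612.05894.

\end{thebibliography}

\end{document}
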